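# A phase transition in cross-validated kernel smoothing of the ROC curve

Claude

*Autonomous unpublished manuscript*

**Abstract** Pulit (2016) introduced a rank-based kernel estimator of the receiver operating characteristic (ROC) curve $R$, together with a cross-validation criterion for its bandwidth. We determine what this criterion selects. Let the two populations be continuous and mutually absolutely continuous, and let the ratio $m/n$ of the healthy and diseased sample sizes tend to $\lambda\in(0,\infty)$. For the Epanechnikov kernel there is a sharp threshold at $\lambda=\frac{11}{24}\int R'^2$. With probability tending to one, cross-validation returns exactly the empirical ROC curve below the threshold and smooths it above. If $R'$ is positive and twice continuously differentiable on $[0,1]$, we find the limit law at the threshold, where the bandwidth is either zero or of order $n^{-2/3}$. We also correct the criterion by counting tied ranks. Under a regularity condition covering the equal-variance binormal model, the corrected rule asymptotically attains the whole risk reduction of the best nonrandom bandwidth, for every $\lambda$.

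**Keywords** ROC curve · Kernel smoothing · Cross-validation · Bandwidth selection · Phase transition

**Mathematics Subject Classification** 62G05 · 62G20

## 1 Introduction

The accuracy of a diagnostic test is commonly reported through its ROC curve. Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples of scores of healthy and diseased individuals, with continuous distribution functions $F$ and $G$. The ROC curve is
$$R(t)=1-G(F^{-1}(1-t)),\qquad t\in[0,1].$$
Its empirical version (Hsieh and Turnbull 1996) is a step function. Lloyd (1998) smoothed $F$ and $G$ separately, which lowers the risk at second order (Lloyd and Yong 1999). Bandwidth rules for that estimator were studied by Zhou and Harezlak (2002) and Hall and Hyndman (2003).

Pulit (2016) used the fact that $R$ is the distribution function of $Z_i=1-F(Y_i)$. With $F_m$ the empirical distribution function of the healthy sample, the resulting estimator is
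$$\hat R_h(t)=\frac1n\sum_{i=1}^n\mathcal K\Big(\frac{t-\hat Z_i}{h}\Big),\qquad \hat Z_i=1-F_m(Y_i),\tag{1}$$
where $\mathcal K$ is the distribution function of a kernel $K$. It depends only on ranks. We write $\hat R_0$ for the empirical distribution function of the $\hat Z_i$, which is the empirical ROC curve. The same paper adapted the criterion of Bowman et al. (1998) to (1):
$$CV(h)=\frac1n\sum_{i=1}^n\int_0^1\big(1\{\hat Z_i\le t\}-\hat R_{h,-i}(t)\big)^2dt,\tag{2}$$
where $\hat R_{h,-i}$ is computed without $Y_i$. Pulit found (2) unstable in small samples and did not analyse it. To our knowledge, nobody has asked what it selects in large samples.

For independent observations, Bowman et al. (1998) proved that their rule is asymptotically optimal. In (2), however, the omitted point shares the error of $F_m$ with the retained points, so the criterion treats this error as part of the curve. We show that smoothing is then switched off completely when $m/n$ is below an explicit threshold, although only one of the two sources of noise has been overlooked.

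Related failures are known. Density cross-validation can select $h=0$ for rounded data (Silverman 1986, p. 52; Chiu 1991), and regression cross-validation can interpolate correlated errors (Hart 1991). The closest idea is the minimal penalty of Birgé and Massart (2007), developed for linear and kernel estimators by Arlot and Bach (2009) and Lacour et al. (2017). Our first step writes (2) as a penalized distance from the unsmoothed estimator, as in the last of these papers. Those results concern independent observations or errors. Here the noise comes from ranks, and we obtain its threshold without smoothness assumptions. For smooth curves we also obtain the limit law inside the transition.

Sect. 2 states the threshold and the limit law. Sect. 3 gives the corrected criterion and the risks of both rules. Sect. 4 evaluates the results in standard models. The proofs are in Appendices 1 and 2.

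## 2 Main results

Throughout, $F$ and $G$ are continuous and mutually absolutely continuous. Thus $R$ is strictly increasing on $[0,1]$ and has a density $r$. We extend $R$ by $0$ to the left and by $1$ to the right, and assume
$$\lambda_n=m/n\to\lambda\in(0,\infty).\tag{M}$$
The kernel $K$ is a continuous symmetric density with support $[-1,1]$, and $\zeta$ has density $K$. Put $e(y)=\mathcal K(y)-1\{y\ge0\}$ and
$$a=\int e^2,\qquad\psi=\int\mathcal K(1-\mathcal K),\qquad c=E|\zeta|=a+\psi .$$
Define
$$\rho=\int_0^1r^2=1+\chi^2(G\,\|\,F)\in[1,\infty],\qquad\lambda_c=\frac a\psi\,\rho .$$
For the Epanechnikov kernel, $a=33/280$, $\psi=9/35$ and $c=3/8$, so $\lambda_c=11\rho/24$. Let $\hat h$ be the smallest minimizer of $CV$ on $[0,1]$.

**Theorem 1** *Assume* (M).

(i) *If $\lambda<\lambda_c$, then $P(\hat h=0)=1-O(n^{-p})$ for every $p>0$.*

(ii) *If $\lambda>\lambda_c$, then $m\hat h\to\infty$ in probability.*

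In particular, when $\rho=\infty$ no fixed ratio of sample sizes leads to smoothing.

To describe the transition, suppose that $r$ is positive and twice continuously differentiable on $[0,1]$. Put
$$\gamma(s)=\int e(y)e(y+s)\,dy,\qquad\beta=\big(r(0)^2+r(1)^2\big)\int_0^1\{E(\zeta-y)_+\}^2dy .$$
Let $W$ be the continuous centred Gaussian process with $W(0)=0$ and
$$\operatorname{Cov}(W(u),W(v))=2uv\int_0^1(\lambda_cr+r^2)^2dt\int\gamma(s/u)\gamma(s/v)\,ds,\tag{3}$$
and let
$$\Xi=\min_{u>0}\frac{\rho/12+\beta u^3+W(u)}{\psi u}.$$

**Theorem 2** *Let $r\in C^2[0,1]$ be positive and let $m^{1/3}(\lambda_n-\lambda_c)\to x\in\mathbb R$. Then*
$$P(\hat h=0)\to P(\Xi>x),\qquad m^{2/3}\hat h\xrightarrow{d}1\{\Xi<x\}\operatorname*{argmin}_{u\ge0}\{\beta u^3-\psi xu+W(u)\}.$$
*The function $x\mapsto P(\Xi>x)$ is continuous and strictly decreasing from $1$ to $0$.*

**Remark 1** The proof rests on the following expansion, valid for such $r$ and every $\lambda$. With $H=mh$, uniformly in $1/(2m)\le h\le n^{-1/5}$,
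$$m^2\{CV(h)-CV(0)\}=\psi(\lambda_c-\lambda_n)H+\rho S(H)+\beta\frac{H^3}m+Q(h)+o_P\Big(1+\frac{H^3}m\Big).\tag{4}$$
Here $Q$ is a centred quadratic form and
$$S(H)=\frac1{2\pi^2}\sum_{l\ge1}\frac{\{1-E\cos(2\pi lH\zeta)\}^2}{l^2}.$$
The function $S$ is continuous, positive for $H>0$, at most $1/3$, and tends to $1/12$ at infinity. It appears because the $\hat Z_i$ lie on a grid, and it is the barrier that a positive bandwidth must overcome.

For $H\le1/2$ the left side of (4) is $H\{\psi(2\lambda_c-\lambda_n)+o_P(1)\}$. Hence zero remains a local minimum for all $\lambda<2\lambda_c$. Examining only the limit $h\to0$, as one does for rounded data, would give twice the true threshold.

## 3 Bandwidth selection

The noise that (2) overlooks can be measured by ties. Let
$$T=\frac1{n(n-1)}\sum_{i\ne j}1\{\hat Z_i=\hat Z_j\}$$
be the proportion of pairs of diseased scores with no healthy score between them. This is a version of the statistic of Dixon (1940). We propose the smallest minimizer $\hat h^*$ on $[0,1]$ of
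$$CV^*(h)=CV(h)-\tfrac12c\,hT .\tag{5}$$
For the Epanechnikov kernel the correction is $\frac3{16}hT$. The rule depends only on ranks and needs no pilot bandwidth or reference distribution.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$. Put $K_h=h^{-1}K(\cdot/h)$, $\tau(t)=\min(t,1-t)$ and
$$b_h=K_h*R-R,\qquad B(h)=\|b_h\|^2,\qquad ISE(h)=\|\hat R_h-R\|^2,$$
with $b_0=0$. The next condition allows an unbounded slope.

**(A)** There is $\alpha\in[0,1/2)$ such that $R\in C^2(0,1)$ and $R''=O(\tau^{-1-\nu})$ for every $\nu>\alpha$. Moreover, $B$ is regularly varying at $0$ with index $\kappa=3-2\alpha$, and $\liminf_{h\to0}B(h)/h^3>0$.

For a possibly random bandwidth $\tilde h$, define its gain over the empirical curve by
$$\mathcal G(\tilde h)=E\,ISE(0)-E\,ISE(\tilde h).$$
This is the actual reduction in risk when the same data give both the bandwidth and the estimate. Let $\mathcal G^*$ be the supremum of $\mathcal G(h)$ over nonrandom $h\in[0,1]$. Put $\sigma^2=1/n+\rho/m$, and let $h_0\to0$ be a positive solution of $\kappa B(h_0)=\psi\sigma^2h_0$.

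**Theorem 3** *Assume* (M) *and* (A). *Then $\mathcal G^*\sim(\kappa-1)B(h_0)$, and*
$$\frac{\hat h^*}{h_0}\xrightarrow{P}1,\qquad\frac{\mathcal G(\hat h^*)}{\mathcal G^*}\to1 .$$
*For the uncorrected rule, with $\theta=(\lambda-\lambda_c)_+/(\lambda+\rho)$,*
$$\frac{\hat h}{h_0}\xrightarrow{P}\theta^{1/(\kappa-1)},\qquad\frac{\mathcal G(\hat h)}{\mathcal G^*}\to\theta^{1/(\kappa-1)}\,\frac{\kappa-\theta}{\kappa-1}<1 .$$

For $r$ as in Theorem 2, the bias at the endpoints gives $B(h)\sim\beta h^3$. Then $h_0\asymp n^{-1/2}$ and $\mathcal G^*\asymp n^{-3/2}$.

**Remark 2** Let $R\in C^2(0,1)$, $R_0(t)=R(t)$ and $R_1(t)=1-R(1-t)$. Suppose that $R_i$ is regularly varying at $0$ with index $q_i\in(1/2,1]$, that $t^2R_i''(t)=O(R_i(t))$ as $t\to0$, and that $\liminf_{t\to0}R(t)/t>0$. Then (A) holds with $\alpha=1-\min(q_0,q_1)$.

Indeed, $b_h(hu)/R(h)\to E(u+\zeta)_+^{q_0}-u^{q_0}$. By Taylor's formula and Potter's bounds (Bingham et al. 1987, Theorem 1.5.6), this ratio is $O((1+u)^{-3/4})$ for $hu\le1/2$. Dominated convergence at both endpoints gives $B(h)\sim h\{C_0R_0(h)^2+C_1R_1(h)^2\}$ with $C_0,C_1>0$.

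This covers logistic shift models, the curves $t^q$ with $1/2<q\le1$, and the binormal curves $\Phi(d+b\Phi^{-1}(t))$ with $d\ge0$ and $1/\sqrt2<b\le1$.

**Remark 3** We do not use the variance formula in Theorem 1 of Pulit (2016). Its terms of orders $m^{-2}h^{-2}$ and $m^{-3}h^{-4}$ come from a Taylor expansion of $\mathcal K$ carried across $\pm1$, where it is not valid. No such terms occur in Lemma 4 below.

## 4 Examples

We take the Epanechnikov kernel and $m=n$. For a normal shift of $d\ge0$ standard deviations, $\rho=\exp(d^2)$. Criterion (2) therefore stops smoothing once $d^2>\log(24/11)$, that is, once the area under the curve exceeds about $0.734$. For a logistic shift of $d$ scale units, $\rho=(1+2\cosh d)/3$.

Table 1 treats the four designs of Pulit (2016), reading the second parameter as a variance for $\mathcal N$ and as a scale for $\mathcal{LG}$. The entries are limits computed from the theorems, not simulation results.

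**Table 1** Limiting behaviour of criterion (2) for $m=n$

| $F$ | $G$ | $\rho$ | $\lambda_c$ | Outcome |
|---|---|---|---|---|
| $\mathcal N(0,1)$ | $\mathcal N(1,1)$ | 2.72 | 1.25 | $\hat h=0$ |
| $\mathcal{LG}(0,2)$ | $\mathcal{LG}(3,2)$ | 1.90 | 0.87 | 31% of $\mathcal G^*$ attained |
| $\mathcal{LG}(0,1)$ | $\mathcal N(2.5,9)$ | 11.13 | 5.10 | $\hat h=0$ |
| $\mathcal N(0,9)$ | $\mathcal{LG}(2.5,1)$ | $\infty$ | $\infty$ | $\hat h=0$ |

## Appendix 1: Proofs of the theorems

The variables $U_j=1-F(X_j)$ are uniform, and $m\hat Z_i=\#\{j:U_j<Z_i\}$. Set $U_{(0)}=0$ and $U_{(m+1)}=1$. For $0\le k\le m$, let $x_k=k/m$ and let $M_k$ count the $Z_i$ between $U_{(k)}$ and $U_{(k+1)}$. Write
$$H=mh,\quad h_+=n^{-1/5},\quad\Delta=\hat R_0-R,\quad e_k=e\Big(\frac{\cdot-x_k}h\Big),$$
$$d_h=\hat R_h-\hat R_0=\frac1n\sum_kM_ke_k,\qquad D(h)=\|d_h\|^2 .$$
For $H\le1/2$ the $e_k$ do not overlap, so $D(h)/h$ is constant there.

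Let $w(y)=1/2-y+\lfloor y\rfloor$ and $w_H=K_H*w-w=\sum_{l\in\mathbb Z}e((\cdot-l)/H)$. Parseval's identity and periodicity give
$$S(H)=\int_0^1w_H^2=\int_{\mathbb R}w_H(y)e(y/H)\,dy=H\sum_{l\in\mathbb Z}\gamma(l/H).\tag{6}$$

The constant $C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. In such statements, the $o$ and $O$ bounds are nonrandom. We write $V\prec v$ if, for every $\varepsilon>0$, w.o.p. $|V|\le n^\varepsilon v$ simultaneously for all indices and bandwidths involved.

*Proof (of Theorem 1)* By Lemma 1, w.o.p. $CV(h)>CV(0)$ for all $h\ge h_+$, and uniformly in $h\le h_+$,
$$m^2\{CV(h)-CV(0)\}=m^2D(h)-(c\lambda+o(1))H.\tag{7}$$
Put $v_0=a(\lambda+\rho)$. Since $v_0-c\lambda=\psi(\lambda_c-\lambda)$, part (i) follows from Lemma 2.

In part (ii), $\rho<\infty$, so $Z_1-Z_2$ has a bounded continuous density $\varphi$ with $\varphi(0)=\rho$. For each fixed integer $l\ge0$,
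$$P(m|\hat Z_1-\hat Z_2|=l)=2\int_0^1\binom mly^l(1-y)^{m-l}\varphi(y)\,dy\sim\frac{2\rho}m .$$
Integrating $d_h^2$ over the whole line gives
$$ED(h)\le\frac{ah}n+\frac{n-1}n\,h\,E\gamma\Big(\frac{\hat Z_1-\hat Z_2}h\Big).$$
Fix $H$ and put $V=m^2D(H/m)/H$. By (6), $\limsup EV\le v_0+\rho S(H)/H$. Lemma 2 gives $E(v_0-V)_+\to0$, so
$$\limsup E(V-v_0)_+\le\rho/(3H).$$
Let $\varepsilon=(c\lambda-v_0)/2>0$. By Markov's inequality, (7) is at most $-\varepsilon H/2$ with probability at least $1-\rho/(3H\varepsilon)-o(1)$. Lemma 1 also shows that $m^2\{CV(h)-CV(0)\}\ge-Cmh$ for all $h$. On the preceding event, therefore, $m\hat h\ge\varepsilon H/(2C)$. Let $H\to\infty$. ∎

*Proof (of Theorem 2)* We first prove (4). In the notation of Lemma 3, with $f=e$,
$$m\,d_h=\lambda_n([\mu]+[\xi]+[\delta]).$$
Let $1/(2m)\le h\le h_+$. Call a term negligible if it is $o(1+H^3/m)$ uniformly, w.o.p. Since $H^j\le m^{j/3}(1+H^3/m)$ for $0\le j\le3$, every term that is $\prec Hn^{-1/2}+H^2/n$ is negligible.

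Let $\bar R=n^{-1}\sum_k\mu_k1\{x_k\le\cdot\}$ and $z=m(\bar R-R)$. Then $z(t)=r(t)w(mt)+O(1/m)$ on $[0,1)$, and $z=0$ elsewhere. We have
$$\lambda_n[\mu]=mb_h+(K_h*z-z).$$
The second term is bounded, and equals $r(t)w_H(mt)+O(h)$ on $[h,1-h]$. On that interval $b_h=O(h^2)$. On $[0,h]$,
$$b_h(t)=r(0)hE(\zeta-t/h)_++O(h^2),$$
and the analogous formula holds at $1$. Hence $B(h)=\beta h^3+O(h^4)$ and $m\int_0^1|b_h|=O(H^2/m)$. Up to a negligible term,
$$\lambda_n^2\|[\mu]\|^2=\rho S(H)+\beta H^3/m .$$

The same formulas and (6) give $\langle[\mu],e_k\rangle=O(1/m+mh^3)$ when $x_k\in[2h,1-2h]$. For the other $O(H)$ indices the bound is $O(hH)$. The $\xi_k$ are independent and centred, with bounded moments of each order. Therefore
$$\langle[\mu],[\xi]\rangle\prec m^{-1/2}+H^3m^{-3/2}+H^{5/2}/m,$$
which is negligible. All terms containing $[\delta]$ are negligible by Lemma 3(b) and the Cauchy–Schwarz inequality.

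Put $g_{jk}(h)=\langle e_j,e_k\rangle$ and
$$Q(h)=\lambda_n^2\sum_{j\ne k}g_{jk}(h)\xi_j\xi_k .$$
We have $g_{kk}=ah$ except for $O(H)$ indices, and
$$\lambda_n^2\sum_k\operatorname{Var}\xi_k=\lambda_n^2\sum_k(\mu_k+\mu_k^2)=m(\lambda_n+\rho)+O(1).$$
It follows that
$$\lambda_n^2\|[\xi]\|^2-Q(h)-a(\lambda_n+\rho)H\prec Hn^{-1/2}+H^2/n .$$
Finally, $\omega(h)\prec h+n^{-1/2}$ in Lemma 1, so $m^2$ times the remainder there is negligible. This proves (4). Since $S(1/2)=a/2$ and $D(h)/h$ is constant for $H\le1/2$, the formula for small $H$ in Remark 1 follows too.

Next we show that $W_n(u)=Q(um^{-2/3})$ converges to $W$. We have $|g_{jk}|\le ah1\{|j-k|\le2H\}$, and $g_{jk}=h\gamma((j-k)/H)$ if $x_k\in[h,1-h]$. Also $\lambda_n^2\operatorname{Var}\xi_k=\lambda_cr(x_k)+r(x_k)^2+o(1)$ for $0<k<m$. Riemann sums show that the covariances of $W_n$ converge to (3).

A quadratic form with zero diagonal, in independent standardized variables with bounded fourth moments, is asymptotically normal if its operator norm is negligible relative to its standard deviation (de Jong 1987). Here the operator norms are $O(hH)=O(m^{-1/3})$. Thus the finite-dimensional distributions converge.

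The $g_{jk}$ are uniformly Lipschitz in $h$ and vanish at $h=0$. Hence $EQ'(h)^2\le CmH$, or $EW_n'(u)^2\le Cu$, almost everywhere. For $v\le u$ this gives
$$E\{W_n(u)-W_n(v)\}^2\le Cu(u-v)^2,\qquad E\sup_{v\le u}W_n(v)^2\le Cu^3.\tag{8}$$
The first bound gives tightness on compact intervals. The second, summed over dyadic intervals, gives $E\sup_{v\ge u}|W_n(v)|/v^3\le Cu^{-3/2}$. These bounds pass to $W$.

Let $J_n(u)=m^2\{CV(um^{-2/3})-CV(0)\}$. By (4), $J_n$ converges in law in $C[\varepsilon,1/\varepsilon]$ to
$$J(u)=\rho/12-\psi xu+\beta u^3+W(u).$$
If $\varepsilon$ is small and $n$ is large, then with probability close to one both processes are positive at all $u>0$ outside this interval. For small $u$ this follows from $\inf_{H\ge1/2}S(H)>0$, (8) and the formula for $H\le1/2$. For large $u$ it follows from $\beta>0$, the dyadic bound and Lemma 1.

A continuous Gaussian process on an interval, with nondegenerate increments, almost surely has at most one minimizer (Kim and Pollard 1990, Lemma 2.6). This applies to $J$, because the functions $u\gamma(\cdot/u)$ are distinct.

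The Fourier transform of $\gamma$ is positive away from $0$, so $\operatorname{Cov}(W(u),W(1))>0$ for $u>0$. Write $W(u)=k(u)W(1)+W^\perp(u)$, with $k(u)>0$ and $W^\perp$ independent of $W(1)$. The ratio defining $\Xi$ tends to infinity at both ends of $(0,\infty)$. Given $W^\perp$, therefore, $\Xi$ is a concave, strictly increasing function of $W(1)$ with range $\mathbb R$. This proves the last assertion of the theorem.

The same decomposition shows that $\min_{[\varepsilon,1/\varepsilon]}J\ne0$ almost surely. The continuous mapping theorem now applies jointly to the sign and the location of this minimum. Since $\inf J<0$ exactly when $\Xi<x$, letting $\varepsilon\to0$ completes the proof. ∎

*Proof (of Theorem 3)* We have $\kappa\in(2,3]$, $h_0=n^{-1/(\kappa-1)+o(1)}$ and $B(h_0)\asymp h_0/n$. In particular, $n^{-2}\log n=o(B(h_0))$. Regular variation gives $B(uh_0)/B(h_0)\to u^\kappa$ uniformly for bounded $u\ge0$. For large $n$, Potter's bounds give
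$$B(uh_0)\ge\tfrac12u^2B(h_0),\qquad1\le u\le h_+/h_0.\tag{9}$$

By Lemmas 1 and 4, w.o.p. both selected bandwidths are below $h_+$. On $[0,h_+]$, each criterion minus its value at zero equals
$$B(h)-\vartheta\psi\sigma^2h+o(B(h)+B(h_0)),$$
where $\vartheta=1$ for $CV^*$ and $\vartheta=(\lambda-\lambda_c)/(\lambda+\rho)$ for $CV$. Put $h=uh_0$ and divide by $B(h_0)$. The limit is $u^\kappa-\vartheta\kappa u$, and (9) excludes large $u$. Thus w.o.p. the minimizer $\tilde h$ satisfies
$$\tilde h/h_0=u_\vartheta+o(1),\qquad u_\vartheta=\vartheta_+^{1/(\kappa-1)}.$$

Since $ISE$ and $\langle b_h,\Delta\rangle$ are bounded, the exceptional events contribute $O(n^{-p})$ to expectations. Lemmas 4 and 5 then give
$$\mathcal G(\tilde h)/B(h_0)\to\kappa u_\vartheta-u_\vartheta^\kappa .$$
They also give, uniformly over nonrandom $h\le h_+$,
$$\mathcal G(h)=\psi\sigma^2h-B(h)+o(B(h)+B(h_0)).$$
For $h\ge h_+$ the gain is eventually negative, because $ISE(h)\ge D(h)/2-ISE(0)$, $ED(h)\ge n^{-4/5}/C$ and $E\,ISE(0)=O(1/n)$. Hence $\mathcal G^*/B(h_0)\to\max_{u\ge0}(\kappa u-u^\kappa)=\kappa-1$, and all the assertions follow. ∎

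## Appendix 2: Auxiliary lemmas

Condition (M) is assumed throughout, and $|V|_p=(E|V|^p)^{1/p}$. We use the Rosenthal and Burkholder inequalities, which also hold in Hilbert space (Pinelis 1994). We also use the bound of Whittle (1960): for independent centred $\xi_k$ and $p\ge2$,
$$\Big|\sum_{j,k}g_{jk}(\xi_j\xi_k-E\xi_j\xi_k)\Big|_p\le C_p\Big(\sum_{j,k}g_{jk}^2|\xi_j|_{2p}^2|\xi_k|_{2p}^2\Big)^{1/2}.\tag{10}$$
Moment bounds of every order imply $\prec$ bounds over polynomially many indices, by Markov's inequality. The bilinear forms we use have coefficients Lipschitz in $h$, so a polynomially fine grid makes these bounds uniform in $h\ge1/(2m)$.

**Lemma 1** *Let $\omega(h)$ be the largest proportion of the $\hat Z_i$ in a closed interval of length $2h$. For $0<h\le1$,*
$$\Big|CV(h)-CV(0)-D(h)+\frac{ch}n\Big|\le\frac{Ch}n\Big(\omega(h)+\frac1n\Big).$$
*W.o.p., $\omega(h_+)=o(1)$ and $D(h)\ge h^4/C$ for all $h\in[h_+,1]$. If $r$ is bounded, then $\omega(h)\prec h+n^{-1/2}$.*

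*Proof* Put $I_i=1\{\hat Z_i\le\cdot\}$ and $\tilde e_i=e((\cdot-\hat Z_i)/h)$. Then
$$I_i-\hat R_{h,-i}=\frac n{n-1}(I_i-\hat R_0)+\frac{\tilde e_i-d_h}{n-1}-d_h,$$
and so
$$CV(h)-CV(0)=D(h)+\frac2{(n-1)^2}\sum_i\langle I_i-\hat R_0,\tilde e_i\rangle+O(h/n^2).$$
If $\hat Z_i\in[h,1-h]$, then $\langle I_i,\tilde e_i\rangle=-ch/2$. In that case $\int_0^1\tilde e_i=0$, so $|\langle\hat R_0,\tilde e_i\rangle|\le h\omega(h)$. At most $2n\omega(h)$ other indices remain, and each contributes $O(h)$. This proves the inequality.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_i|\hat Z_i-Z_i|\prec n^{-1/2}$. The same bound holds for the uniform distance between $R$ and the empirical distribution function of the $Z_i$. This gives the claims about $\omega$, and also $\int|\Delta|\prec n^{-1/2}$.

Since $\|d_h\|\ge\int_0^1|b_h|-2\int|\Delta|$, it remains to bound $h^{-2}\int_0^1|b_h|$ away from zero. This function is continuous on $(0,1]$, and positive because $b_h$ is continuous with $b_h(0)>0$. Suppose it tends to zero along a sequence $h\to0$. For every smooth $\phi$ with compact support in $(0,1)$,
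$$0=\lim h^{-2}\int\phi\,b_h=\tfrac12E\zeta^2\int R\phi''.$$
Hence $R(t)=t$ on $[0,1]$. For this curve, however, $h^{-2}\int_0^1|b_h|$ is a positive constant for $h\le1/2$, a contradiction. ∎

**Lemma 2** *For every real $v<a(\lambda+\rho)$, w.o.p. $m^2D(h)\ge vH$ for all $h\le h_+$.*

*Proof* It suffices to treat $H\ge1/2$. Since $|D(h)-D(h')|\le c|h-h'|$, we may also restrict $h$ to a grid of mesh $n^{-3}$. With $M_k=0$ outside $\{0,\dots,m\}$,
$$\frac{m^2D(h)}H=\frac{\lambda_n^2}m\sum_{k=0}^{m-1}\int_0^1A_k(s)^2ds,\qquad A_k(s)=H^{-1/2}\sum_lM_{k+l}\,e\Big(\frac{s-l}H\Big).$$
Choose $\varepsilon>0$ with $a\int_\varepsilon^{1-\varepsilon}(\lambda r+r^2)>v$. For $u=U_{(k)}$, put
$$\Psi(u)=\int_0^1\min\{A_k(s)^2,\log n\}\,ds$$
if at least $H+2$ of the $U_j$ lie on each side of $u$ within distance $n^{-1/6}$. Otherwise put $\Psi(u)=0$. Thus $\Psi(u)$ depends only on sample points within this distance, and
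$$m^2D(h)/H\ge\lambda_n^2\Sigma,\qquad\Sigma=\frac1m\sum_{U_j\in[\varepsilon,1-\varepsilon]}\Psi(U_j).$$

We may replace the samples by independent Poisson processes with intensities $m$ and $nr$. Indeed, on $[\varepsilon/2,1-\varepsilon/2]$ the likelihood ratio of a sample of size $N$ to its Poisson version is bounded. If this interval has probability $\pi<1$ and contains $j$ points, the ratio is
$$\frac{P\{\mathrm{Poi}(N(1-\pi))=N-j\}}{P\{\mathrm{Poi}(N)=N\}}\le\frac C{\sqrt{1-\pi}}.$$

In the Poisson model, split $[\varepsilon,1-\varepsilon]$ into intervals of lengths between $2n^{-1/6}$ and $4n^{-1/6}$. Their contributions to $\Sigma$ have $L^p$ norms $O(n^{-1/6}\log n)$. The even-numbered contributions are independent, and so are the odd-numbered ones. Hence $\Sigma-E\Sigma\prec n^{-1/12}$ on the grid.

By Mecke's formula, $E\Sigma=\int_\varepsilon^{1-\varepsilon}E^u\Psi(u)\,du$, where $E^u$ denotes expectation with a $U$-point added at $u$. By Fatou's lemma, it suffices to prove
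$$\liminf E^u\Psi(u)\ge a(q+q^2),\qquad q=r(u)/\lambda,\tag{11}$$
at each Lebesgue point $u$ of $r$, along every sequence with $H\to H_\infty\in[1/2,\infty]$.

The $U$-points near $u$ are $u_l=u+\Gamma_l/m$, where $(\Gamma_l)_{l\in\mathbb Z}$ has independent standard exponential increments and $\Gamma_0=0$. The condition on neighbours holds with probability tending to one. Given the $u_l$, the counts between them are independent Poisson variables with means $\nu_l=n\{R(u_{l+1})-R(u_l)\}$.

If $H_\infty<\infty$, the relevant counts converge in law to independent geometric variables with mean $q$ and variance $q+q^2$. The variance of the limit of $A_k(s)$ integrates over $s$ to $a(q+q^2)$. Fatou's lemma gives (11).

If $H_\infty=\infty$, fix $s\in(0,1)$ and put $z_l=e((s-l)/H)$. Write $R(t)=r(u)t+\tilde R(t)$, so that $\int_{|t-u|\le3h}|\tilde R'|=o(h)$. With probability tending to one, all relevant $u_l$ lie within $3h$ of $u$. Hence $H^{-1}\sum z_l^2\nu_l\to aq$ in probability, and $A_k(s)$ minus its conditional mean is conditionally asymptotically $N(0,aq)$. The linear part of $R$ contributes to that mean a constant plus an asymptotically $N(0,aq^2)$ variable.

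By summation by parts, $\tilde R$ contributes $nH^{-1/2}\sum_l(z_{l-1}-z_l)\tilde R(u_l)$. Replace each $u_l$ here by the nonrandom point $u+l/m$. The term $l=1$ changes by $o_P(1)$. For other $l$ we have $|z_{l-1}-z_l|\le C/H$, so the remaining change is at most
$$CnH^{-3/2}\int_{|t-u|\le3h}|\tilde R'(t)|\;\#\{l:t\text{ lies between }u_l\text{ and }u+l/m\}\,dt .$$
Up to rounding, the count is the absolute deviation of a Poisson variable from its mean $m|t-u|$. Its expectation is $O(\sqrt H)$, so the change is $o_P(1)$.

Thus $A_k(s)-c_n$ converges in law to $N(0,a(q+q^2))$ for some constants $c_n$. Pass to subsequences on which $c_n$ converges in $[-\infty,\infty]$. Fatou's lemma again gives (11). ∎

The next lemma replaces the $M_k$ by independent geometric variables. Such representations are classical for these counts (Holst and Rao 1980), but we need error bounds that are uniform in $h$. Put
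$$\mu_k=n\{R(x_k+\tfrac1{2m})-R(x_k-\tfrac1{2m})\}.$$
For $y\in\mathbb R^{m+1}$ and $f\in\{e,1_{[0,1)}\}$, write $[y](t)=\sum_ky_kf((t-x_k)/h)$.

**Lemma 3** *Suppose that $r\in C^1(0,1)$ and $r+\tau|r'|\le C\tau^{-\nu}$, with $0\le\nu<1/2$. One can construct $M=\mu+\xi+\delta$ so that the $\mu_k+\xi_k$ are independent geometric variables with means $\mu_k$, and the following hold.*

(a) *W.o.p., uniformly in $0<h\le h_+$ and in $I$, where $I$ is $\mathbb R$ or an interval $[x_j,x_k]$,*
$$\int_{\mathbb R}[\delta]^2=o(H),\qquad\int_I[\xi]^2=E\int_I[\xi]^2+o(H).$$

(b) *If $r\in C^2[0,1]$, $f=e$ and $1/(2m)\le h\le h_+$, then*
$$\|[\delta]\|^2+|\langle[\xi],[\delta]\rangle|\prec Hn^{-1/2}+H^2/n .$$

*Proof* Take independent standard exponential variables $\eta_0,\dots,\eta_m$, with sum $\Gamma$, and independent unit Poisson processes $\Pi_0,\dots,\Pi_m$. Represent the spacings as $U_{(k+1)}-U_{(k)}=\eta_k/\Gamma$. Put
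$$p_k=R(U_{(k+1)})-R(U_{(k)}),\qquad n'=n-\sqrt n\log n,$$
$$N_k=\Pi_k(\mu_k\eta_k),\qquad M_k'=\Pi_k(n'p_k),\qquad L=n-\sum_kM_k' .$$
W.o.p. $L\ge0$, and $L\prec\sqrt n$. If $L\ge0$, obtain $M$ by adding to $M'$ the counts of $L$ fresh draws from $(p_k)$. Otherwise draw all $n$ points afresh. Then $M$ has the correct law, and the $N_k$ are independent and geometric.

Put $\xi=N-\mu$ and $\delta=M-N=\delta^{(1)}+\delta^{(2)}+\delta^{(3)}$, where
$$\delta_k^{(1)}=(n'+L)p_k-\mu_k\eta_k,\qquad\delta_k^{(2)}=M_k'-N_k-(n'p_k-\mu_k\eta_k),\qquad\delta_k^{(3)}=M_k-M_k'-Lp_k .$$
Sums of $\eta_k-1$ over $l$ consecutive indices are $\prec\sqrt l$. Consequently
$$U_{(j)}-U_{(k)}-(j-k)/m\prec\sqrt{|j-k|}/m.\tag{12}$$
In particular, $U_{(k)}-x_k\prec\sqrt{\tau_k/m}$, where $\tau_k=\tau(x_k)+1/m$.

(a) For $H\le1/2$ all the integrals are proportional to $h$, so let $H\ge1/2$. For $\tilde n=n'$ and for $\tilde n=n'+L$,
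$$\tilde np_k-\mu_k\eta_k\prec y_k:=m^{-1/2}\tau_k^{-1/2-\nu}.$$
To see this, fix $\varepsilon>0$. If $m\tau_k\ge n^\varepsilon$, use the mean value theorem, (12) and the bound on $r'$. If $m\tau_k<n^\varepsilon$, both terms are $\prec m^\nu\le n^\varepsilon y_k$, since $R$ is Hölder continuous of order $1-\nu$.

Now $\sum_ky_k\le C\sqrt m$ and $\sum_{j:|j-k|\le2H}y_j\le C\sqrt m\,h^{1/2-\nu}$. Expanding the square gives $\int[\delta^{(1)}]^2\prec Hh^{1/2-\nu}$.

Given $\eta$, the $\delta_k^{(2)}$ are independent centred Poisson variables up to sign, with total variance $\prec\sqrt m$. Given $\eta$ and $\Pi$, the function $[\delta^{(3)}]$ is a sum of $L$ independent centred functions of norm $O(\sqrt h)$. Rosenthal's inequality yields
$$\sum_k\{|\delta_k^{(2)}|+|\delta_k^{(2)}|^2\}\prec\sqrt n,\qquad\int[\delta^{(2)}]^2+\int[\delta^{(3)}]^2\prec Hn^{-1/2}.\tag{13}$$
Finally, $|\xi_k|_p\le C_p\tau_k^{-\nu}$, so (10) gives
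$$\int_I[\xi]^2-E\int_I[\xi]^2\prec h\Big(\sum_{|j-k|\le2H}\tau_j^{-2\nu}\tau_k^{-2\nu}\Big)^{1/2}\le CHh^{1/2-\nu}.$$
Since $h\le n^{-1/5}$, part (a) follows.

(b) Write $\delta_k^{(1)}=\eta_k\phi_k$ and $\tilde n=n'+L$. We have $\phi_0,\phi_m\prec1$. For $0<k<m$, Taylor's formula gives
$$\phi_k-\Big(\frac{\tilde n}\Gamma-\frac nm\Big)r(x_k)-\frac{\tilde n}\Gamma r'(x_k)(U_{(k)}-x_k)\prec\frac1n .$$
For these indices, (12) shows that $\phi_k\prec n^{-1/2}$, and that $\phi_j-\phi_k\prec\sqrt H/n$ if $|j-k|\le2H$. Summation by parts gives, uniformly in $t\in(h,1-h)$,
$$\sum_k\eta_ke_k(t)=w_H(mt)+\sum_k(\eta_k-1)e_k(t)\prec\sqrt H .$$
Hence $[\delta^{(1)}](t)\prec\sqrt{H/n}+H^{3/2}/n$ there. On the remaining set, of length $2h$, it is $\prec1+Hn^{-1/2}$. Thus
$$\|[\delta^{(1)}]\|\prec\sqrt{H/n}+H^{3/2}/n .$$
Together with (13) and $\|[\xi]\|\prec\sqrt H$, this bounds $\|[\delta]\|^2$ and $\langle[\xi],[\delta^{(1)}]\rangle$ as required.

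Let $g_{jk}=\langle e_j,e_k\rangle$, $\chi_k^-=\sum_{j<k}g_{jk}\xi_j$ and $\chi_k^+=\sum_{j>k}g_{jk}\xi_j$. Then $\chi_k^\pm\prec h\sqrt H$, and
$$\langle[\xi],[\delta^{(2)}]\rangle=\sum_k\chi_k^-\delta_k^{(2)}+\sum_k\chi_k^+\delta_k^{(2)}+\sum_kg_{kk}\xi_k\delta_k^{(2)}.$$
Given $\eta$, the pairs $(\xi_k,\delta_k^{(2)})$ are independent. The first sum is therefore a martingale, and the second is one in the reverse order. By Burkholder's inequality and (13), both are $\prec h\sqrt H\,n^{1/4}$. The third is $\prec h\sqrt n$.

Given $\eta$ and $\Pi$, the product $\langle[\xi],[\delta^{(3)}]\rangle$ is a sum of $L$ independent centred terms, bounded by $2\max_k|\sum_jg_{jk}\xi_j|\prec h\sqrt H$. It too is $\prec h\sqrt H\,n^{1/4}$. Since $H^{3/2}n^{-3/4}\le Hn^{-1/2}+H^2/n$, part (b) follows. ∎

**Lemma 4** *Under* (A), *w.o.p. $mT=2\rho+o(1)$ and, uniformly in $0\le h\le h_+$,*
$$D(h)=B(h)+a\sigma^2h+\mathrm{err}(h),$$
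$$ISE(h)-ISE(0)=B(h)-\psi\sigma^2h+2\langle b_h,\Delta\rangle+\mathrm{err}(h),$$
*where each $\mathrm{err}(h)$ is $o(B(h)+h/n)+O(n^{-2}\log n)$.*

*Proof* Lemma 3 applies with any $\nu\in(\alpha,1/2)$. We have $\sum\mu_k=n$ and $\sum\mu_k^2\sim n^2\rho/m$. Therefore
$$E\int_{\mathbb R}[\xi]^2\sim n^2\sigma^2h\int f^2 .$$
The same holds over $I=[x_j,x_{m-j}]$ with $x_j\sim1/\log n$.

The step function $\bar R=n^{-1}\sum\mu_k1\{x_k\le\cdot\}$ satisfies $\|\bar R-R\|\le\sqrt\rho/m$. Up to errors of $L^2$ norm $O(1/n)$, we thus have
$$d_h=b_h+n^{-1}[\xi+\delta]\quad(f=e),\qquad\Delta-\Delta(\cdot-h)=n^{-1}[\xi+\delta]\quad(f=1_{[0,1)}).$$
Such errors change a squared norm by a factor $1+O(1/\log n)$ and an additive $O(n^{-2}\log n)$.

By Lemma 3(a), a fraction $o(1)$ of $\int[\xi]^2$ lies outside $I$. On the other hand, $\int_Ib_h^2\le Ch^4\log^3n=o(B(h))$. The cross term between $b_h$ and $[\xi]/n$ is therefore $o(B(h)+h/n)$, which proves the formula for $D$.

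Similarly, uniformly in $0\le s\le h_+$,
$$V(s):=\int_{\mathbb R}\{\Delta(t)-\Delta(t-s)\}^2dt=(1+o(1))\sigma^2s+O(n^{-2}\log n).$$
Since $\Delta$ vanishes outside $[0,1]$ and $d_h=b_h+K_h*\Delta-\Delta$,
$$ISE(h)-ISE(0)=D(h)+2\langle b_h,\Delta\rangle-\int V(h|y|)K(y)\,dy .$$
The second formula follows from $a-c=-\psi$.

Finally, take $f=1_{[0,1)}$ and $h=1/m$ in Lemma 3(a). This gives $\sum\delta_k^2=o(n)$ and $\sum\xi_k^2=n+n^2\rho/m+o(n)$. Also $\sum\mu_k\xi_k\prec n^{1/2+\nu}$. Hence
$$n(n-1)T=\sum M_k^2-n=2n^2\rho/m+o(n).\qquad∎$$

**Lemma 5** *Under* (A), *$E\,ISE(0)=O(1/n)$, and $E\langle b_h,\Delta\rangle=o(B(h)+B(h_0))$ uniformly in $h\le h_+$. If a random $\tilde h\in[0,1]$ satisfies $\tilde h/h_0=u+o(1)$ w.o.p. for a constant $u\ge0$, then $E\langle b_{\tilde h},\Delta\rangle=o(B(h_0))$.*

*Proof* Take $\nu>\alpha$. Take $\nu'=0$ if $\alpha=0$, and $\nu'\in(0,\alpha)$ otherwise. Choose them so close to $\alpha$ that $2\nu-\nu'<1/2$. Since $r\le C\tau^{-\nu}$,
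$$|R(s)-R(t)|\le C\min\{|s-t|^{1-\nu},\,|s-t|\tau(t)^{-\nu}\}.\tag{14}$$
Use (14) when $\tau(t)<2h$ and Taylor's formula otherwise. This gives
$$|b_h(t)|\le\bar b_h(t):=Ch^2(\tau(t)+h)^{-1-\nu},$$
and $\bar b_h$ increases with $h$.

Let $k=\lfloor mt\rfloor$. Given the $U_j$, the count $n\hat R_0(t)$ is binomial with success probability $R(U_{(k+1)})$. Moreover, $E(U_{(k+1)}-t)^2\le C(\tau(t)+1/m)/m$. By (14),
$$|\Delta(t)|_2\le Cn^{-1/2}(\tau(t)+1/m)^{1/2-\nu},\tag{15}$$
which proves the first claim. For fixed $t\in(0,1)$, Taylor's formula also gives $E\Delta(t)=O(1/n)$.

For $h_0\le h\le h_+$, we have $B(h)\ge h/(Cn)$ by (9), and $B(h)\ge h^{3-2\nu'}/C$ by (A). Taking the geometric mean,
$$B(h)\ge\frac{h^{2-\nu'}}{C\sqrt n},\qquad\frac{\bar b_h(t)}{B(h)}\le C\sqrt n\,(\tau(t)+1/m)^{-1-\nu+\nu'}.\tag{16}$$
The product of the last bound and (15) is at most $C\tau(t)^{-1/2-2\nu+\nu'}$, which is integrable. By dominated convergence, $\int_0^1\bar b_h|E\Delta|=o(B(h))$ uniformly in this range. For $h\le h_0$, use $\bar b_h\le\bar b_{h_0}$. This proves the second claim.

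For fixed $t$, $b_h(t)=\frac12h^2R''(t)E\zeta^2+o(h^2)$. On the event $\tilde h/h_0=u+o(1)$, the difference $|b_{\tilde h}(t)-b_{uh_0}(t)|$ thus has a nonrandom bound that is $o(h_0^2)$ for each $t$ and at most $2\bar b_{(u+1)h_0}(t)$. By (15), (16) and dominated convergence,
$$E|\langle b_{\tilde h}-b_{uh_0},\Delta\rangle|=o(B(h_0)).$$
The second claim, applied at $h=uh_0$, finishes the proof. ∎
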